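\documentclass{scrartcl}
\KOMAoptions{paper=letter}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\Ptime}{\mathrm{P}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\prob}[1]{\textup{\textsc{#1}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\pos}{pos}

\title{The Computational Complexity of\\ Shapley's Center in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shapley's saddles are solution concepts for zero-sum games that depend only on how the payoffs are ordered within rows and columns. If no row or column contains a tie, the saddle can be computed efficiently and contains the \emph{center}, the set of actions that are played in equilibrium for \emph{some} payoffs with the given order. We show that membership in the center is complete for the existential theory of the reals~($\ER$), even in symmetric games without such ties. In fact, for every $\varepsilon\in(0,1)$, it is $\ER$-hard to tell whether the center contains all $N$ actions of each player or at most $N^\varepsilon$ of them. Hence, unless $\NP=\coNP$, no sound dominance criterion with efficiently checkable certificates is guaranteed to discard even one action in the latter case. The hardness persists if all payoffs are ranked, and if the two players may have different utility functions. We also show that membership in the center is $\NP$-hard in win-lose-tie games, and that computing the center of a game without ties is fixed-parameter tractable in the size of the center.
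\end{abstract}

\section{Introduction}

\Citet{Shap53,Shap64} studied what can be said about a zero-sum game when only the order of the payoffs in each row and column is known. His \emph{saddles} are minimal pairs of action sets that dominate all remaining actions. Whatever numbers are filled in, a saddle contains the support of an equilibrium. Saddles are by now well understood. The strict saddle is unique and can be computed efficiently \citep{Shap64,BBFH09}. The same is true for the weak saddle of a \emph{confrontation game}, a symmetric zero-sum game in which distinct actions never draw \citep{DuLe96,BBFH09}. In general, weak saddles are interchangeable and equivalent \citep{BBS16}, and \citet{BBS26} recently used this fact to show that finding one is $\NP$-hard.

Behind these results lies the question that saddles answer only approximately: \emph{given the order of the payoffs, which actions can be played in equilibrium?} \Citet[Section~3]{Shap64} called the exact answer the \emph{center}, and observed that it lies within the strict saddle and can be smaller. In a \emph{strict} game, where no row or column contains a tie, the center is the smallest set of actions that supports an equilibrium for all payoffs with the given order (Lemma~\ref{lem:open}). It is therefore the finest ordinal solution concept with this guarantee. To our knowledge, its computational complexity has not been determined.

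There are reasons to expect a combinatorial description of the center. The hardness of weak saddles is caused by ties and disappears in strict games. \Citet{Borg93} showed that the actions that are best responses for some utility function compatible with given ordinal preferences are characterized by dominance between pure actions. Moreover, the order within rows and columns, also known as the preference graph, is known to constrain equilibria in simple ways. For example, this graph is strongly connected whenever a zero-sum game has a fully mixed equilibrium \citep[see][]{BiSh25}.

We show that there is no efficiently checkable description, under standard complexity assumptions. Membership in the center is $\ER$-complete, i.e., as hard as solving systems of polynomial inequalities over the reals, even for strict confrontation games. The hardness is of an all-or-nothing kind (Theorem~\ref{thm:main}). For such a game with $N$ actions and any fixed $\varepsilon\in(0,1)$, it is $\ER$-hard to distinguish the following two cases.
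\begin{itemize}
\item After some increasing transformation of the payoffs, there is an equilibrium that uses \emph{all} actions.
\item All but $N^\varepsilon$ actions are \emph{never} used in a Nash equilibrium, even if each player assigns their own numbers to the outcomes, subject only to the order within rows and columns.
\end{itemize}
This limits every attempt to refine the saddle. Unless $\NP=\coNP$, every sound elimination rule with polynomial-time checkable certificates fails to remove a single action from some games in which almost all actions are irrelevant (Corollary~\ref{cor:rules}). In the same sense, B\"orgers's theorem has no analog for Nash equilibrium, even for two players with opposed preferences. We also obtain two unconditional statements (Proposition~\ref{prop:examples}): the saddle can be arbitrarily large while the center has at most $14$ actions per player, and making a central action optimal may require integer payoffs of doubly exponential size. In social choice, it follows that deciding whether an alternative can win under maximal lotteries is $\ER$-hard when only the majority relation and the ranking of its margins are known.

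Our reduction (Section~\ref{sec:conf}) starts from the problem of realizing an arrangement of straight lines \citep{Mnev88,Shor91}. Slopes become payoffs, and intercepts become the opponent's probabilities. The difficulty is that a strict order fixes no payoff and no equality between payoffs, and by B\"orgers's theorem, the best-response condition of a single action is easy to test. We therefore use the incentives of one player to force many actions of the other player into the support. Two further actions then turn any realization of the arrangement into a fully mixed equilibrium, although their place in the order has to be chosen without knowing the realization. The closest earlier result is due to \citet{BFC16}, who showed that recognizing possible equilibrium actions is $\NP$-complete when each payoff ranges over a given finite set of numbers. For games with known payoffs, $\ER$-completeness is familiar from equilibrium problems with three or more players \citep{ScSt17}.

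Two further results mark the boundary of tractability. The center of a strict game can be computed in polynomial time if its size is bounded, with an exponent that does not depend on the bound (Theorem~\ref{thm:fpt}). On the other hand, membership in the center is $\NP$-hard already in win-lose-tie games in which the only unknown is the value of a tie (Theorem~\ref{thm:wlt}).

\section{Preliminaries}\label{sec:prelim}

A zero-sum game is a real matrix $A$. The row player maximizes the entry $A(r,c)$, and the column player minimizes it. We write $A(p,q)$ for the expected payoff under mixed strategies $p$ and $q$, $\val(A)$ for the value of $A$, and $A|_{R\times C}$ for the subgame with rows $R$ and columns $C$. An action is \emph{essential} if some optimal strategy of its player uses it with positive probability. For matrices $U$ and $W$ of the same size, $[U,W]$ denotes the bimatrix game in which the row player maximizes $U(p,q)$ and the column player minimizes $W(p,q)$.

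A game $U$ is \emph{order-equivalent} to $A$ if any two entries in a common row or column compare in $U$ as they do in $A$. It is a \emph{rescaling} of $A$ if this holds for all pairs of entries, i.e., if $U$ arises by applying a strictly increasing function to the entries of $A$. An action is \emph{central} in $A$ if it is essential in some game order-equivalent to $A$. The \emph{center} of $A$ is the set of central rows and columns.

Row $r$ \emph{dominates} row $r'$ with respect to a set $C$ of columns if $A(r,c)\ge A(r',c)$ for all $c\in C$. For columns, the inequality is reversed. A nonempty product $R\times C$ is a \emph{generalized saddle point} (GSP) if each row outside $R$ is dominated with respect to $C$ by a row in $R$, and each column outside $C$ is dominated with respect to $R$ by a column in $C$. Order-equivalent games have the same GSPs, and every equilibrium of the subgame on a GSP is an equilibrium of the whole game. A game is \emph{strict} if no row or column contains two equal entries. A strict game has a unique minimal GSP, its \emph{saddle}, which can be computed in polynomial time \citep{Shap64,BBFH09}.

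A \emph{confrontation game} is a skew-symmetric matrix whose off-diagonal entries are nonzero. Its rows and columns are indexed by the same set of actions. A \emph{win-lose game} has at most two distinct payoffs, and a \emph{win-lose-tie game} has payoffs in $\{-1,0,1\}$.

The class $\ER$ consists of the problems that reduce in polynomial time to deciding whether a Boolean combination of polynomial equations and inequalities with integer coefficients has a real solution. It satisfies $\NP\subseteq\ER\subseteq\mathrm{PSPACE}$ \citep[see][]{Mato14,ScSt17}. We write $[n]$ for $\{1,\dots,n\}$.

\section{Results}\label{sec:results}

We consider two problems, whose input is a rational zero-sum game $A$ and an action $x$. \prob{Center} asks whether $x$ is central. \prob{RescaledCenter} asks whether $x$ is essential in some rescaling of $A$.

Both problems are in $\ER$. Introduce variables for the entries of $U$, for mixed strategies $p$ and $q$, and for a number $v$. Then require that the entries are ordered as prescribed, that $U(r,q)\le v\le U(p,c)$ for all $r$ and $c$, and that $x$ has positive probability. We first give a better upper bound for small centers and then turn to hardness.

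\subsection{Strict Games with a Small Center}

In strict games, a central action can be made indispensable.

\begin{lemma}\label{lem:open}
Let $x$ be a central action of a strict game $A$. Then there is a nonempty open set of games order-equivalent to $A$ in which every equilibrium uses $x$.
\end{lemma}

\begin{proof}
Since $A$ is strict, the games order-equivalent to $A$ form an open set. By symmetry, let $x$ be a row, and assume that it is not the only one. Let $U$ be order-equivalent to $A$, with an optimal strategy $p$ such that $p(x)>0$. Adding a small $\delta>0$ to all entries of row $x$ gives an order-equivalent game $U'$ with $\val(U')\ge\val(U)+\delta p(x)$. Without row $x$, the game $U'$ has value at most $\val(U)$. Thus, deleting $x$ strictly lowers the value of $U'$. By continuity of the value, the same holds in a neighborhood of $U'$.
\end{proof}

The center of a strict game is therefore the smallest set of actions that supports an equilibrium of every order-equivalent game. In particular, it is contained in the saddle. It can be built up one action at a time.

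\begin{theorem}\label{thm:fpt}
The center of a strict game $A$ can be computed in time $F(k)\cdot|A|^{O(1)}$, where $k$ is the number of central actions, $|A|$ is the input length, and $F$ is a computable function.
\end{theorem}

\begin{proof}
We maintain sets $R$ and $C$ of central rows and columns, initially the supports of an equilibrium of $A$. Call a row $r\notin R$ \emph{profitable} if some game $U$ order-equivalent to $A$ satisfies
\begin{equation}\label{eq:profit}
\val\bigl(U|_{(R\cup\{r\})\times C}\bigr)>\val\bigl(U|_{R\times C}\bigr),
\end{equation}
and define profitable columns symmetrically. No equilibrium of such a game $U$ is supported in $R\times C$, because it would be an equilibrium of both subgames. Solving $U$ by linear programming thus reveals a new central action, which we add. This happens at most $k$ times.

Conversely, suppose that some central action is still missing. The games with a unique equilibrium are dense \citep{BKS50}. By Lemma~\ref{lem:open}, there is hence an order-equivalent game $U$ such that $U|_{R\times C}$ has a unique equilibrium $(p,q)$, and $(p,q)$ is not an equilibrium of $U$. Let $v=U(p,q)$. By symmetry, assume that $U(r,q)>v$ for some $r\notin R$. Since $q$ is the only strategy on $C$ that holds all rows in $R$ to at most $v$, inequality~\eqref{eq:profit} follows. We may therefore stop as soon as no action is profitable.

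It remains to test whether $r$ is profitable and to find $U$. Let $\prec$ be the partial order on the cells of $A$ generated by the comparisons within rows and columns. The games order-equivalent to $A$ are exactly the strictly $\prec$-increasing functions. Let $Z=(R\cup\{r\})\times C$. Whether some strictly $\prec$-increasing function \emph{on $Z$} satisfies~\eqref{eq:profit} is a first-order sentence over the reals whose length is bounded in terms of $k$. It can thus be decided in time depending only on $k$. The set of such functions is open and invariant under positive affine maps. If it is nonempty, enumeration finds a member with positive integer values, again in time depending only on $k$.

Such a function extends to all cells. Let $\mu(z)$ be its largest value on a cell $z'\in Z$ with $z'\preceq z$, or $0$ if there is none. Give every cell $z\notin Z$ the value $\mu(z)+\zeta(z)$, where $\zeta$ is a positive affine image of $A$ with entries in $(0,1)$. Suppose that $z\prec z'$. If $z'\in Z$, then $\mu(z')\ge\mu(z)+1$. Otherwise, $\mu(z')\ge\mu(z)$ and $\zeta(z')>\zeta(z)>0$. In both cases, $z'$ receives a larger value than~$z$.
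\end{proof}

\subsection{Win-Lose-Tie Games}

Up to positive affine maps, the rescalings of a win-lose-tie game $A$ are the games $A_\tau$ in which a loss is worth $0$, a win is worth $1$, and a tie is worth $\tau\in(0,1)$. Jointly controlled lotteries \citep{AuMa95} allow us to simulate payoffs that are affine in $\tau$.

\begin{lemma}\label{lem:pencil}
Let $B_0$ and $B_1$ be integer matrices of the same size with entries in $[-D,D]$, where $D$ is a positive integer, and let $\ell=4D+6$. In time polynomial in $D$ and the size of the matrices, one can construct a win-lose-tie game $A$ with $\ell$ copies of every action such that, for all $\tau\in(0,1)$, a copy of $x$ is essential in $A_\tau$ if and only if $x$ is essential in $B_0+\tau B_1$. Moreover, every game order-equivalent to $A$ is a rescaling of $A$.
\end{lemma}

\begin{proof}
For each cell $(r,c)$, form a list indexed by $\mathbb{Z}_\ell$. It starts with $D+2+B_0(r,c)$ wins, continues with $D+2+B_1(r,c)$ ties, and is filled up with losses. Each outcome occurs at least twice. For $i,j\in\mathbb{Z}_\ell$, the outcome of row $(r,i)$ against column $(c,j)$ is entry $i+j$ of this list. If one player chooses the index uniformly at random, the expected payoff is
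\[
\bigl(B_0(r,c)+\tau B_1(r,c)+(D+2)(1+\tau)\bigr)/\ell,
\]
whatever the other index is. Hence, optimal strategies of $B_0+\tau B_1$, combined with uniform indices, are optimal in $A_\tau$. Conversely, testing an optimal strategy of $A_\tau$ against actions with uniform indices shows that its marginal is optimal in $B_0+\tau B_1$.

Each outcome occupies two consecutive positions in every list. The cells with this outcome therefore form a connected bipartite graph on all rows and columns of $A$, so they have equal payoffs in every order-equivalent game. Since every row contains all three outcomes, such a game is a rescaling.
\end{proof}

\paragraph{The system $P_\varphi(\tau)$.} A single product of two variables is known to make linear programming $\NP$-hard \citep{PaVa91,Mats96}. We need a version with bounded coefficients. It rests on the expansion of a parabola in iterates of the tent map, as used by \citet{Yaro17}. Let $\varphi$ be a 3-CNF formula with variables $x_1,\dots,x_n$. The system $P_\varphi(\tau)$ has unknowns $y_0,\dots,y_{3n},v_0,\dots,v_{3n}\in[0,1]$. The \emph{weight} of the literal $x_i$ is $y_{3i-3}$, and that of its negation is $1-y_{3i-3}$. We require that the literals of every clause have total weight at least $1/2$, and that
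\begin{gather*}
y_0=\tau,\qquad v_0\ge\tau(1-y_0),\qquad v_{3n}=0,\qquad 4y_{3i-2}\le1\quad(i\in[n]),\\
y_k\le 2y_{k-1},\qquad y_k\le 2-2y_{k-1},\qquad 4v_{k-1}=y_k+v_k\quad(k\in[3n]).
\end{gather*}
For fixed $\tau$, all constraints are linear.

\begin{lemma}\label{lem:tent}
The system $P_\varphi(\tau)$ is feasible for some $\tau\in(0,1)$ if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
For $y\in[0,1]$, let $T(y)=\min\{2y,2-2y\}$ and $h(y)=y(1-y)$. Then $4h(y)=T(y)+h(T(y))$, and $y+h(y)$ is strictly increasing on $[0,1]$.

Consider a solution, and let $\Delta_k=h(y_k)-v_k$. Since $y_k\le T(y_{k-1})$, we have $4\Delta_{k-1}\ge\Delta_k$, with equality only if $y_k=T(y_{k-1})$. As $\Delta_0\le0\le\Delta_{3n}$, equality holds for all $k$. In particular, $T(y_{3i-3})\le1/4$, so $y_{3i-3}\le1/8$ or $y_{3i-3}\ge7/8$. Make $x_i$ true exactly in the latter case. False literals then have weight at most $1/8$, so every clause contains a true literal.

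Conversely, take a satisfying assignment and set $y_{3n}=1$. For $i=n,\dots,1$, set $y_{3i-1}=y_{3i}/2$ and $y_{3i-2}=y_{3i}/4$. Set $y_{3i-3}=1-y_{3i}/8$ if $x_i$ is true, and $y_{3i-3}=y_{3i}/8$ otherwise. Then $y_k=T(y_{k-1})$ for all $k$. With $v_k=h(y_k)$ and $\tau=y_0\in(0,1)$, all constraints hold.
\end{proof}

\begin{theorem}\label{thm:wlt}
\prob{Center} and \prob{RescaledCenter} are $\NP$-hard for win-lose-tie games. For every fixed $\kappa\ge3$, \prob{RescaledCenter} is $\NP$-complete for games with at most $\kappa$ distinct payoffs. For win-lose games, it is in $\Ptime$.
\end{theorem}

\begin{proof}
Homogenize $P_\varphi(\tau)$, including the upper bounds of $1$, with a new unknown $y_*$. Write the result as $y^{\mathsf T}G(\tau)\ge0$, where $y\ge0$ collects all unknowns. The entries of $G(\tau)$ are affine in $\tau$, with integer coefficients bounded by a constant. Every nonzero solution has $y_*>0$. Hence, $P_\varphi(\tau)$ is feasible if and only if $v=\val(G(\tau))\ge0$.

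Add a zero column $z$ to $G(\tau)$. The new game has value $\min\{v,0\}$. If $v\ge0$, then $z$ is optimal. If $v<0$, then $z$ is not essential: an optimal strategy with probability $\gamma>0$ on $z$ would have $\gamma<1$, and its remaining part would guarantee $v/(1-\gamma)<v$ in $G(\tau)$. Both hardness claims now follow from Lemmas~\ref{lem:pencil} and~\ref{lem:tent}.

For membership in $\NP$, regard the rescaled payoffs as variables $\theta_1<\dots<\theta_\kappa$. If $x$ is essential, it is used by an optimal vertex of its player's linear program. For each player, guess a nonsingular subsystem of constraints that defines an optimal vertex. By Cramer's rule, both vertices are rational functions of $\theta$, and for fixed $\kappa$ these functions can be computed in polynomial time. It remains to check that, for some $\theta$, the denominators are nonzero, both vertices are feasible, their objective values agree, and $x$ has positive probability. This is an existential sentence in $\kappa$ real variables with polynomially bounded degrees, which is decidable in polynomial time for fixed $\kappa$ \citep{Rene92}. Finally, all rescalings of a win-lose game are affine, so linear programming suffices in this case.
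\end{proof}

\subsection{Confrontation Games}\label{sec:conf}

A \emph{comparison system} $\Sigma$ consists of $m\ge1$ pairs of maps $\alpha_i,\beta_i\colon[n]\to[n]$ such that, for each $i$, there is some $j$ with $\alpha_i(j)>\beta_i(j)$. A \emph{solution} consists of real numbers $q_1,\dots,q_n\ge0$ and $u_1<\dots<u_n$ with
\begin{equation}\label{eq:system}
\sum_{j=1}^n q_j\bigl(u_{\alpha_i(j)}-u_{\beta_i(j)}\bigr)>0\qquad\text{for all }i\in[m].
\end{equation}
One can read \eqref{eq:system} as saying that a decision maker with beliefs $q$ and utilities $u$ prefers the gamble $\alpha_i$ to the gamble $\beta_i$. The idea that choices between gambles can express polynomial conditions goes back to \citet{RiSh78}.

The next lemma merely rewrites a known result. In \prob{SimpleStretchability}, we are given $n\ge3$ and a linear order on $[n]\setminus\{i\}$ for each $i\in[n]$. The question is whether there are $n$ nonvertical lines in the plane, numbered by strictly increasing slope, such that line $i$ meets the other lines at distinct points in the given order from left to right. This problem is $\ER$-complete (\citealp{Mnev88,Shor91}; see \citealp[Section~4]{Mato14}).

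\begin{lemma}\label{lem:lines}
Deciding whether a comparison system has a solution is $\ER$-hard.
\end{lemma}

\begin{proof}
Let line $i$ have slope $u_i$ and intercept $q_i$. After a vertical translation, all intercepts are nonnegative. Lines $i$ and $j$ meet at the abscissa $\xi_{ij}=(q_i-q_j)/(u_j-u_i)$. For distinct $i,j,k$,
\[
\xi_{ij}-\xi_{ik}=\frac{q_i(u_k-u_j)+q_j(u_i-u_k)+q_k(u_j-u_i)}{(u_j-u_i)(u_k-u_i)}.
\]
The indices determine the sign of the denominator. Prescribing the order of $\xi_{ij}$ and $\xi_{ik}$ thus amounts to prescribing the sign of the numerator. This is an inequality of the form~\eqref{eq:system}, whose two maps are the two cyclic permutations of $\{i,j,k\}$, extended by the identity. As they are distinct permutations, each exceeds the other somewhere.
\end{proof}

\paragraph{The game $A_{\Sigma,M}$.} Let $\Sigma$ be a comparison system and $M\ge1$. The set $X$ of \emph{base actions} consists of
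\begin{itemize}
\item the \emph{states} $s_j$ for $j\in[n]$ and the \emph{rulers} $\rho_k^-,\rho_k^+$ for $k\in[n]$,
\item the \emph{gambles} $f_i,g_i$ and the \emph{guards} $d_i$ for $i\in[m]$, and
\item the \emph{targets} $t_1,\dots,t_M$.
\end{itemize}
The game $A=A_{\Sigma,M}$ has two more actions, $\top$ and $\bot$, and thus $N=3n+3m+M+2$ actions in total. The guards will ensure that a target is only played against a strategy that uses every $f_i$. Comparing $f_i$ with $g_i$ will then give the $i$th inequality of $\Sigma$, and the rulers will ensure that all inequalities refer to the same numbers $u_k$.

The payoffs on $X\times X$ are composed of three skew-symmetric matrices. The \emph{level} $\lambda$ is given by
\[
\lambda(f_i,s_j)=\alpha_i(j),\qquad \lambda(g_i,s_j)=\beta_i(j),\qquad \lambda(\rho_k^\pm,s_j)=k,\qquad \lambda(f_i,d_i)=1,
\]
and $\lambda(g_i,y)=1$ for every guard or target $y$. All other levels that do not follow from skew-symmetry are $0$ (see Figure~\ref{fig:levels}). The \emph{offset} is $e(x,y)=\pi(x)-\pi(y)$, where
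\[
\pi(f_i)=-3,\quad \pi(\rho_k^-)=-2,\quad \pi(s_j)=\pi(t_l)=0,\quad \pi(d_i)=1,\quad \pi(\rho_k^+)=2,\quad \pi(g_i)=3,
\]
with the exception that $e(\rho_k^\pm,s_1)=-e(s_1,\rho_k^\pm)=\pm1$. The third matrix $\eta$ has the numbers $1,\dots,\binom{|X|}{2}$ above its diagonal, in any order. With $K=13|X|^2$, let
\[
A(x,y)=K^2\lambda(x,y)+Ke(x,y)+\eta(x,y)\qquad\text{for }x,y\in X.
\]
These entries are ordered lexicographically by $(\lambda,e,\eta)$.

\begin{figure}[tb]
\centering
\begin{tabular}{@{}l*{6}{c}r@{}}
\toprule
 & $s_j$ & rulers & $f_l$ & $g_l$ & $d_l$ & targets & $\pi$\\
\cmidrule(lr){2-7}\cmidrule(l){8-8}
$\rho_k^\pm$ & $k$ & $0$ & $0$ & $0$ & $0$ & $0$ & $\pm2$\\
\addlinespace
$f_i$ & $\alpha_i(j)$ & $0$ & $0$ & $0$ & $\mathbf{1}_{i=l}$ & $0$ & $-3$\\
$g_i$ & $\beta_i(j)$ & $0$ & $0$ & $0$ & $1$ & $1$ & $3$\\
\addlinespace
targets & $0$ & $0$ & $0$ & $-1$ & $0$ & $0$ & $0$\\
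$d_i$ & $0$ & $0$ & $-\mathbf{1}_{i=l}$ & $-1$ & $0$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\caption{The levels $\lambda$ in the game $A_{\Sigma,M}$. Levels between two states are $0$, and the remaining levels of the states follow from skew-symmetry. The numbers $\pi$ break ties in favor of $g_i$ over $f_i$, and in favor of guards over targets.}
\label{fig:levels}
\end{figure}

To define the payoffs of $\top$ and $\bot$, we list $X$ in two ways. Both lists begin with the states and rulers, in the same order. They continue with
\begin{align*}
&f_1,g_1,\ \dots,\ f_m,g_m,\ \ t_1,\dots,t_M,\ d_1,\dots,d_m&&\text{(first list)},\\
&g_1,f_1,\ \dots,\ g_m,f_m,\ \ d_1,\dots,d_m,\ t_1,\dots,t_M&&\text{(second list)}.
\end{align*}
Let $\pos_1(x)$ and $\pos_2(x)$ be the positions of $x$ in the two lists. The number $L=(n+1)K^2$ exceeds $|X|$ and all payoffs defined so far. For $x\in X$, let
\[
A(\top,x)=L+\pos_2(x),\qquad A(x,\bot)=2L+\pos_1(x),\qquad A(\bot,\top)=3L,
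\]
and complete $A$ by skew-symmetry. Thus $\top$ beats all base actions, these beat $\bot$, and $\bot$ beats $\top$. The off-diagonal entries are nonzero and pairwise distinct, so $A$ is a strict confrontation game.

The following properties can be read off from Figure~\ref{fig:levels}, the offsets, and the two lists. Each inequality compares two entries in a common row or column.
\begin{enumerate}
\item[(A1)] For every target $t$, we have $A(d_i,y)>A(t,y)$ for all $y\ne f_i$, and $A(d_i,f_i)<A(t,f_i)$.
\item[(A2)] $A(g_i,y)>A(f_i,y)$ for every action $y$ that is not a state.
\item[(A3)] $A(\rho_k^-,s_1)$ is strictly increasing in $k$. For $k=\alpha_i(j)$ and $l=\beta_i(j)$,
\begin{align*}
A(f_i,s_j)&<A(\rho_k^-,s_j)\le A(\rho_k^-,s_1),\\
A(g_i,s_j)&>A(\rho_l^+,s_j)\ge A(\rho_l^+,s_1)>A(\rho_l^-,s_1).
\end{align*}
\end{enumerate}

We first show that every equilibrium that uses a target yields a solution of $\Sigma$.

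\begin{lemma}\label{lem:sound}
Let $U$ and $W$ be order-equivalent to $A_{\Sigma,M}$, and let $(p,q)$ be a Nash equilibrium of $[U,W]$. If $q$ uses a target, then the numbers $q_j=q(s_j)$ and $u_k=U(\rho_k^-,s_1)$ form a solution of $\Sigma$. If $p$ uses a target, then so do the numbers $q_j=p(s_j)$ and $u_k=-W(s_1,\rho_k^-)$.
\end{lemma}

\begin{proof}
Let $q(t)>0$ for a target $t$, and fix $i\in[m]$. By (A1) and the skew-symmetry of $A$, we have $W(y,d_i)<W(y,t)$ for all rows $y\neq f_i$. If $p(f_i)=0$, the column player would strictly prefer $d_i$ to $t$. Hence $p(f_i)>0$, so $f_i$ is a best response to $q$. In particular,
\[
\sum_y q(y)\bigl(U(f_i,y)-U(g_i,y)\bigr)\ge0.
\]
By (A2), the terms in which $y$ is not a state are nonpositive, and the term for $y=t$ is negative. The terms for the states thus have a positive sum. By (A3), we have $u_1<\dots<u_n$, $U(f_i,s_j)<u_{\alpha_i(j)}$, and $U(g_i,s_j)>u_{\beta_i(j)}$. This gives~\eqref{eq:system}.

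For the second statement, note that $(q,p)$ is a Nash equilibrium of $[-W^{\mathsf T},-U^{\mathsf T}]$, and that both matrices are order-equivalent to $-A^{\mathsf T}=A$.
\end{proof}

Conversely, a solution allows us to make all actions essential at once.

\begin{lemma}\label{lem:complete}
If $\Sigma$ has a solution, then some skew-symmetric integer rescaling of $A_{\Sigma,M}$ has an equilibrium in which both players use all actions.
\end{lemma}

\begin{proof}
The inequalities~\eqref{eq:system} are strict and do not change if a constant is added to all $u_k$. We may thus take a solution in which all $q_j$ and $u_k$ are positive and rational. Put $u_0=0$ and $u_{-k}=-u_k$. We construct a rational skew-symmetric rescaling $U$ and a positive vector $w$ with $Uw=0$. After normalization, $w$ is then optimal for both players, and clearing denominators makes $U$ integral. We choose positive rational parameters $Q,\delta,\Gamma,\gamma,H$, in this order.

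\emph{Base actions.} For $\gamma\ge0$ and $x,y\in X$, let
\[
U_\gamma(x,y)=u_{\lambda(x,y)}+\gamma\bigl(Ke(x,y)+\eta(x,y)\bigr).
\]
This matrix is skew-symmetric. For all sufficiently small $\gamma>0$, it is a rescaling of $A|_{X\times X}$. Let $w(s_j)=Qq_j$, let $w(x)=1$ for all other base actions, and let $\sigma_\gamma(x)=\sum_{y\in X}U_\gamma(x,y)w(y)$. By skew-symmetry,
\begin{equation}\label{eq:zero}
\sum_{x\in X}w(x)\sigma_\gamma(x)=0.
\end{equation}
The function $\sigma_0$ equals $-mu_1$ on all targets and $-(m+1)u_1$ on all guards. Moreover,
\[
\sigma_0(f_i)-\sigma_0(g_i)=Q\sum_{j=1}^nq_j\bigl(u_{\alpha_i(j)}-u_{\beta_i(j)}\bigr)-(m+M-1)u_1.
\]
By~\eqref{eq:system}, we can choose $Q$ so large that this difference is at least $u_1$ for every $i$.

\emph{The two lists.} Partition $X$ into \emph{blocks}. Every state and every ruler is a block, every pair $\{f_i,g_i\}$ is a block, and the guards and targets together form the last block. The blocks are intervals in both lists and appear in the same order. Let $b(x)$ be the position of the block of $x$ in this order. Choose $\delta<u_1/|X|$ and $\Gamma>u_1+2\max_x|\sigma_0(x)|$, and let
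\[
\psi(x)=\Gamma b(x)+\delta\pos_1(x).
\]
Then $\psi$ is strictly increasing along the first list.

We claim that $\psi+\sigma_0$ is strictly increasing along the second list. For actions in different blocks, this follows from the choice of $\Gamma$. Within a block, $\psi$ varies by less than $u_1$. On the other hand, $\sigma_0$ increases by at least $u_1$ from $g_i$ to $f_i$, and from any guard to any target. Finally, $\sigma_0$ is constant on the guards and on the targets, and each of these two groups is ordered in the same way in both lists. This proves the claim. Now fix $\gamma>0$ so small that $U_\gamma$ is a rescaling of $A|_{X\times X}$ and $\psi+\sigma_\gamma$ is still strictly increasing along the second list.

\emph{The actions $\top$ and $\bot$.} Let $U$ be the skew-symmetric extension of $U_\gamma$ with
\begin{gather*}
U(\top,x)=\tfrac12\bigl(H+\psi(x)+\sigma_\gamma(x)\bigr),\qquad U(x,\bot)=H+\psi(x)\qquad(x\in X),\\
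U(\bot,\top)=\tfrac12\sum_{x\in X}w(x)\bigl(H+\psi(x)\bigr).
\end{gather*}
As in $A$, the entries $U(\top,x)$ increase along the second list and the entries $U(x,\bot)$ along the first. The coefficients of $H$ in the three expressions are $\frac12$, $1$, and $\frac12\sum_{x\in X}w(x)>1$. For large $H$, we therefore have
\[
|U(x,y)|<U(\top,x')<U(x'',\bot)<U(\bot,\top)\qquad\text{for all }x,y,x',x''\in X,
\]
again as in $A$. Hence $U$ is a rescaling of $A$.

Set $w(\bot)=1$ and $w(\top)=2$. For $x\in X$, we obtain
\begin{align*}
(Uw)(x)&=\sigma_\gamma(x)+U(x,\bot)-2U(\top,x)=0,\\
(Uw)(\bot)&=-\sum_{y\in X}w(y)U(y,\bot)+2U(\bot,\top)=0,\\
(Uw)(\top)&=\sum_{y\in X}w(y)U(\top,y)-U(\bot,\top)=\tfrac12\sum_{y\in X}w(y)\sigma_\gamma(y)=0,
\end{align*}
where the last equality is~\eqref{eq:zero}.
\end{proof}

The saddle does not distinguish between solvable and unsolvable systems.

\begin{lemma}\label{lem:saddle}
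The saddle of $A_{\Sigma,M}$ contains all actions of both players.
\end{lemma}

\begin{proof}
Let $R\times C$ be a GSP. Since $A$ is strict, $R$ contains the unique best response to each action in $C$, and vice versa. For both players, the best response to any base action is $\top$, the best response to $\top$ is $\bot$, and the best response to $\bot$ is $d_m$. Iterated best responses thus run through a cycle of length three while alternating between $R$ and $C$. So both sets contain $\top$ and $\bot$.

Suppose that a base action $x$ is dominated by $x'\ne x$ with respect to a set that contains $\top$ and $\bot$. Since $A(x',\bot)\ge A(x,\bot)>0$, the action $x'$ is a base action. It comes after $x$ in the first list and before $x$ in the second. Hence $(x,x')=(f_i,g_i)$ for some $i$, or $x$ is a target and $x'$ is a guard. It follows that $R$ and $C$ contain all actions except possibly some of the $f_i$ and some targets. In particular, they contain all states. As $\alpha_i(j)>\beta_i(j)$ for some $j$, the action $g_i$ does not dominate $f_i$, so they contain every $f_i$. By (A1), no guard then dominates a target.
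\end{proof}

Together with the upper bound at the beginning of Section~\ref{sec:results}, these lemmas give the main theorem.

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$. Given a strict confrontation game $A$ with $N$ actions whose saddle is the entire game, it is $\ER$-hard to distinguish between the following cases.
\begin{enumerate}
\item[(a)] Some skew-symmetric integer rescaling of $A$ has an equilibrium in which both players use all $N$ actions.
\item[(b)] There is a set of at most $N^\varepsilon$ actions that contains the supports of all Nash equilibria of all games $[U,W]$ with $U$ and $W$ order-equivalent to $A$.
\end{enumerate}
Moreover, \prob{Center} and \prob{RescaledCenter} are $\ER$-complete, even for strict confrontation games, and so is deciding whether the center of a strict game coincides with its saddle.
\end{theorem}

\begin{proof}
Given a comparison system $\Sigma$, let $M=(3n+3m+2)^{\lceil1/\varepsilon\rceil}$. The game $A_{\Sigma,M}$ can be constructed in polynomial time, and its saddle is the entire game by Lemma~\ref{lem:saddle}. If $\Sigma$ has a solution, then (a) holds by Lemma~\ref{lem:complete}. Otherwise, Lemma~\ref{lem:sound} shows that (b) holds for the $3n+3m+2\le N^\varepsilon$ actions that are not targets. The first statement now follows from Lemma~\ref{lem:lines}.

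In the first case, $t_1$ is essential in a rescaling and the center is the entire game. In the second case, $t_1$ is not central. So the three decision problems are $\ER$-hard. We have seen that the first two are in $\ER$. For the third, compute the saddle and take the conjunction of the sentences stating that its actions are central.
\end{proof}

\paragraph{Elimination rules.} An \emph{elimination rule} is a set $E$ of pairs $(A,x)$, where $A$ is a rational strict game and $x$ is an action that the rule removes from $A$. The rule is \emph{sound} if, for all $(A,x)\in E$, the action $x$ is not essential in any rescaling of $A$. Iterated dominance is sound, and so is removing the actions outside the saddle. More generally, by Lemma~\ref{lem:open}, a rule is sound whenever the remaining actions support an equilibrium of every order-equivalent game. The condition $E\in\NP$ says that every removal has a short certificate, which may be hard to find.

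\begin{corollary}\label{cor:rules}
Fix $\varepsilon\in(0,1)$. Let $E$ be a sound elimination rule that removes at least one action from every strict confrontation game with $N\ge2$ actions in which each player has at most $N^\varepsilon$ central actions. If $E\in\Ptime$, then $\Ptime=\NP=\ER$. If $E\in\NP$, then $\NP=\coNP=\ER$.
\end{corollary}

\begin{proof}
The rule removes no action in case (a) of Theorem~\ref{thm:main} and some action in case (b). If $E\in\Ptime$, this gives $\ER\subseteq\Ptime$. If $E\in\NP$, it gives $\ER\subseteq\coNP$. Both claims follow because $\NP\subseteq\ER$.
\end{proof}

The construction also has consequences that need no complexity assumption. The second one uses repeated squaring and parallels the result of \citet{GPS90} on the coordinates of point configurations.

\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}
\item[(i)] For every $N\ge15$, there is a strict confrontation game with $N$ actions whose saddle is the entire game and in which each player has at most $14$ central actions.
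\item[(ii)] For every $k\ge2$, there is a strict confrontation game with $9k+12$ actions and an action $t$ with the following property. The action $t$ is essential in some skew-symmetric integer rescaling, but every order-equivalent integer game in which $t$ is essential has two entries that differ by more than $2^{2^{k-1}}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $n=m=2$, let $\alpha_1=\beta_2$ be the identity, and let $\beta_1=\alpha_2$ be the transposition. The two inequalities contradict each other. Apply Lemmas~\ref{lem:sound} and~\ref{lem:saddle} with $M=N-14$.

For (ii), let $n=k+2$ and write $z_l=u_{l+1}-u_l$. Consider the $m=2k+1$ inequalities
\begin{gather*}
q_{k+1}z_1>q_1z_1,\qquad q_{k+2}z_1>q_1z_1,\qquad q_1z_2>q_{k+1}z_1+q_{k+2}z_1,\\
q_lz_1>q_1z_l,\qquad q_1z_{l+1}>q_lz_l\qquad(l=2,\dots,k).
\end{gather*}
No $q_j$ occurs twice in one inequality, so they form a comparison system $\Sigma$. To solve it, set $q_1=z_1=1$ and $q_{k+1}=q_{k+2}=2$, and choose $z_2,q_2,z_3,q_3,\dots,z_{k+1}$ sufficiently large, one after the other. Every solution satisfies $q_1>0$, $z_2/z_1>2$, and $z_{l+1}/z_1>(z_l/z_1)^2$ for $l=2,\dots,k$. Hence $z_{k+1}>2^{2^{k-1}}z_1$. Now consider the target of $A_{\Sigma,1}$. The first claim follows from Lemma~\ref{lem:complete}. The second follows from Lemma~\ref{lem:sound}, since $z_1\ge1$ in an integer game.
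\end{proof}

\paragraph{Maximal lotteries.} The majority margins of a preference profile form a skew-symmetric matrix, whose optimal strategies are called \emph{maximal lotteries} \citep{Fish84}. Every skew-symmetric matrix with even integer entries is the margin matrix of some profile \citep{Debo87}. Suppose that we know the majority tournament and a strict ranking of its arcs by margin. These data determine the margin matrix up to skew-symmetric rescaling. By Lemmas~\ref{lem:lines}--\ref{lem:complete}, it is $\ER$-hard to decide whether a given alternative receives positive probability in a maximal lottery of some profile consistent with the data. By Proposition~\ref{prop:examples}, the smallest such profile may need a number of voters that is doubly exponential in the number of alternatives.

\def\bibfont{\small}
\end{document}
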